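\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RF}{\mathrm{RF}}

\title{How Much Can Class Imbalance Hurt Linear Self-supervised Learning?\\ Sharp Bounds for Gaussian Class Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, HaoChen, Gaidon and Ma observed that self-supervised learning (SSL) loses little under class imbalance, and they proposed a reweighting method to remove the remaining gap. We determine how far both findings extend for their linear SSL objective when the class means are independent draws from $\N(0,\Sigma)$. The loss of a class is the expected squared length of the part of its mean that the representation discards. First, for the population objective with $m$ features and at least $m$ classes, we bound this loss by an explicit quantity $\psi_{m-1}(\Sigma)$ for every class and \emph{every} label distribution. The imbalance ratio does not appear. In particular, for $k\le m-2$ the loss is at most $1+k/(m-k-1)$ times that of the best $k$ features. Second, with isotropic within-class noise, extreme step imbalance causes loss at least $\psi_{m+1}(\Sigma)$, so the bound is sharp up to two features. Third, on this example, if the dimension is high and the rare examples are few, no algorithm that outputs a low-dimensional linear representation does asymptotically better, even with labels. For i.i.d.\ class means in the unit ball we show that robustness persists, but with an additive error of worst-case order $k/m$ in place of the relative error.
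\end{abstract}

\section{Introduction}
Unlabeled datasets cannot easily be balanced, so it matters how self-supervised learning (SSL) behaves when some classes are much rarer than others. \citet{liu} found that SSL representations degrade less under class imbalance than supervised ones. Their explanation is that SSL extracts features from the frequent classes that also serve the rare classes. They proved this for a linear SSL objective on a distribution with three classes and one planted transferable direction. They also introduced a reweighted regularizer, rwSAM, which closes the gap to balanced pre-training in their experiments.

This leaves two questions. How large can the gap be, over all label distributions? And can a better algorithm always close it?

We answer both questions for the same linear objective in a model with arbitrarily many classes and features. The class means are independent draws from one Gaussian distribution. Thus rare and frequent classes are built from the same features, but no feature is planted to help a particular class. We measure a representation by the expected squared length of the part of a class mean that it discards.

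Linear SSL keeps the top eigenspace of the second moment of the data. The usual way to analyze it is to show that this matrix concentrates. Under a long tail it does not: one class can carry half of the mass, however many classes and examples there are. Nevertheless, we show that the loss obeys a bound that does not depend on the label distribution at all. Up to two features, the worst case is that $m$ frequent classes occupy all $m$ features. In that case SSL coincides with the randomized range finder of numerical linear algebra \citep{hmt}. The main work is to show that no other label distribution does more harm. We do so with an exchange inequality for spectral projectors, which needs neither concentration nor a lower bound on an eigengap.

The worst case has a real cost. For example, if the $a$-th feature has variance $a^{-2}$, the ratio between the worst imbalanced loss and the ideal balanced loss tends to $\pi^2/4$ as the numbers of learned and available features grow. When the rare examples are few and noisy, this cost is information-theoretic.

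Our contributions are the following. (1) For Gaussian class means and at least $m$ classes, we determine the worst-case loss of population linear SSL over all label distributions, up to two features (Theorem~\ref{thm:main}). (2) On the worst-case example, with isotropic noise in high dimension and few rare examples, we prove that neither reweighting nor labels yield an asymptotically better low-dimensional linear representation (Theorem~\ref{thm:lower}). (3) For arbitrary i.i.d.\ means in the unit ball, we prove an additive guarantee and show that its order is optimal for linear SSL (Theorem~\ref{thm:free}).

\section{The Effect of Class Imbalance on Linear SSL}\label{sec:results}
\subsection{Problem Formulation}
\textbf{Data distribution.} Let $\Sigma\in\R^{d\times d}$ be positive semidefinite with rank $D$ and nonzero eigenvalues $\sigma_1>\dots>\sigma_D>0$. We take them distinct to avoid ties between eigenspaces. The number of features satisfies $2\le m\le D-2$. The class means $\mu_0,\mu_1,\dots,\mu_C$ are i.i.d.\ from $\N(0,\Sigma)$. The pre-training label $y\in[C]$ has a fixed distribution $p$ with positive entries and imbalance ratio $r=\min_jp_j/\max_jp_j$. The input is
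\[
x=\mu_y+\tau\zeta+\rho\xi,\qquad \zeta\sim\N(0,\Sigma),\quad \xi\sim\N(0,I_d),
\]
where $y$, $\zeta$, $\xi$ and the means are independent. As in \citet{liu}, $\tau\ge0$ controls label-irrelevant variation along the transferable features, and $\rho\ge0$ controls isotropic noise. Class $0$ is a downstream class that never occurs in pre-training.

\textbf{Algorithm formulation.} The SSL algorithm of \citet{liu} chooses $W\in\R^{m\times d}$ to minimize
\[
-\E\big[(W(x+\eta))^\top W(x+\eta')\big]+\tfrac12\|W^\top W\|_F^2,
\]
where $\eta,\eta'$ are independent mean-zero perturbations. We mostly study the population version, in which the expectation is over $x,\eta,\eta'$ given the means. Up to a constant, the objective is $\frac12\|W^\top W-M\|_F^2$ with
\begin{equation}\label{eq:M}
M=\sum_{j=1}^Cp_j\mu_j\mu_j^\top+\tau^2\Sigma+\rho^2I .
\end{equation}
Hence the orthogonal projector $\Pi$ onto the row span of $W$ projects onto the top $m$ eigenvectors of $M$. We call it the top-$m$ projector of $M$ and write $P=I-\Pi$.

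\textbf{Evaluation.} Define
\[
L_j(p)=\E\|P\mu_j\|^2,\qquad L(p)=\max_{0\le j\le C}L_j(p),
\]
with the expectation over the means. The indices $j\ge1$ correspond to in-domain evaluation, and $j=0$ to out-of-domain evaluation. This is the analogue of the criterion $\|\Pi e_2\|$ in Theorem~3.1 of \citet{liu}, where $e_2$ is the mean of the rare class.

The loss has a direct meaning for linear probes. If $\tau=0$ and $\rho>0$, the best affine probe between classes $i\ne j$ has balanced error $\Phi(-\|\Pi(\mu_i-\mu_j)\|/2\rho)$, where $\Phi$ is the normal distribution function. The expected squared separation that the representation loses is exactly $L_i+L_j$, because $\Pi$ is unchanged by $\mu_i\mapsto-\mu_i$.

\textbf{Benchmarks.} Let $\OPT_k=\sum_{a>k}\sigma_a$, the smallest out-of-domain loss of any $k$ linear features. If $p$ is uniform and $C\to\infty$, then $L(p)\to\OPT_m$ by the law of large numbers and dominated convergence. Thus $\OPT_m$ is the loss of ideal balanced pre-training.

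Let $\RF_m$ be the expected squared distance from $\mu_0$ to $\operatorname{span}(\mu_1,\dots,\mu_m)$. This is the mean squared error of the Gaussian range finder applied to $\Sigma^{1/2}$. Finally, for $0<s<D$, define
\begin{equation}\label{eq:psi}
\psi_s=s\,\kappa_s,\qquad\text{where $\kappa_s>0$ solves}\quad\sum_{a=1}^D\frac{\sigma_a}{\sigma_a+\kappa_s}=s .
\end{equation}
\citet{dllm} obtained $\psi_m$ as an approximation to $\RF_m$.

\subsection{Results: A Sharp Bound That Does Not Depend on the Imbalance Ratio}
For $C>m$, let $p^r\propto(1,\dots,1,r,\dots,r)$ be the step imbalance with $m$ frequent classes and $C-m$ rare ones.

\begin{theorem}\label{thm:main}
In the setting above, the following statements hold.
\begin{enumerate}
\item[(i)] For every $C\ge m$, every label distribution $p$ and all $\tau,\rho\ge0$,
\[
L(p)\le\psi_{m-1}.
\]
If $\tau>0$, this holds for every $C\ge1$.
\item[(ii)] If $\tau=0$ and $C>m$, then for $j=0$ and for every rare class $j>m$,
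\[
\lim_{r\to0}L_j(p^r)=\RF_m\ge\psi_{m+1}.
\]
\end{enumerate}
\end{theorem}

Let $L^*$ be the supremum of $L(p)$ over all $C\ge m$ and all $p$, at $\tau=0$. The theorem says that $\psi_{m+1}\le L^*\le\psi_{m-1}$. We can now compare the worst imbalanced dataset with the balanced one.

\begin{corollary}\label{cor:gap}
\begin{enumerate}
\item[(i)] For $1\le k\le m-2$,
\[
L^*\le\psi_{m-1}\le\Big(1+\frac{k}{m-k-1}\Big)\OPT_k .
\]
No smaller factor bounds $L^*/\OPT_k$ for all $\Sigma$.
\item[(ii)] Let $\sigma_a=a^{-\beta}$ with $\beta>1$ fixed. If $m\to\infty$ and $D/m\to\infty$, then
\[
\frac{L^*}{\OPT_m}\longrightarrow(\beta-1)\Big(\frac{\pi/\beta}{\sin(\pi/\beta)}\Big)^{\beta}.
\]
\end{enumerate}
\end{corollary}

For example, $2k+1$ features learned under any label distribution on at least $2k+1$ classes lose at most twice as much as the best $k$ features. The limit in (ii) equals $\pi^2/4$ at $\beta=2$, is about $1.28$ at $\beta=1.1$, and tends to $1$ as $\beta\downarrow1$. Imbalance is therefore cheap in relative terms when the feature spectrum decays slowly.

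When $\tau>0$, the out-of-domain bound also holds for finite datasets, with a sample size that does not depend on $p$.

\begin{corollary}\label{cor:finite}
Let $\tau>0$, and let $\widehat\Pi$ be a top-$m$ projector of the empirical second moment of $n$ examples, drawn i.i.d.\ given the means. For every $C\ge1$ and every $p$,
\[
\E\|(I-\widehat\Pi)\mu_0\|^2\le\psi_{m-1}+\frac{(1+\tau^2)\tr\Sigma+\rho^2d}{\tau^2}\sqrt{\frac{6m}{n}} .
\]
\end{corollary}

\section{Analysis}\label{sec:analysis}
Why does the label distribution drop out? The term $\rho^2I$ in \eqref{eq:M} does not affect eigenvectors. We may therefore restrict to the range of $\Sigma$ and take $\Sigma=\diag(\sigma_1,\dots,\sigma_D)$. Writing $\mu_j=\Sigma^{1/2}z_j$ gives
\begin{equation}\label{eq:B}
M-\rho^2I=\Sigma^{1/2}B\Sigma^{1/2},\qquad B=\sum_jp_jz_jz_j^\top+\tau^2I .
\end{equation}
Imbalance can make the eigenvalues of $B$ arbitrarily uneven, but its eigenvectors remain uniformly distributed. This symmetry is all we need. Write $R(\Pi)=\tr(P\Sigma)$.

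\begin{proposition}\label{prop:inv}
Let $B$ be a random positive semidefinite $D\times D$ matrix of rank at least $m$, such that $OBO^\top$ has the same law as $B$ for every orthogonal $O$. Then the top-$m$ projector $\Pi$ of $\Sigma^{1/2}B\Sigma^{1/2}$ is almost surely unique, and $\E R(\Pi)\le\psi_{m-1}$.
\end{proposition}

The proposition has no moment assumption. For instance, it also covers uncentered PCA on any $n\ge m$ independent samples from a multivariate Cauchy distribution with location $0$ and scatter matrix $\Sigma$.

\textbf{Main intuitions.} The entry $\Pi_{aa}$ measures how much of feature $a$ is kept, and $P_{aa}$ how much is dropped. We show that dropping a strong feature $a$ while keeping a weak feature $b$ is less likely than the reverse, by a factor of at least $\sigma_a/\sigma_b$ after an off-diagonal correction. Define
\begin{equation}\label{eq:J}
J_{ab}(\Pi)=\sigma_a\big(P_{aa}\Pi_{bb}-\Pi_{ab}^2\big)-\sigma_b\big(P_{bb}\Pi_{aa}-\Pi_{ab}^2\big).
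\end{equation}

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Under the assumptions of Proposition~\ref{prop:inv}, $\Pi$ is almost surely unique and $\E J_{ab}(\Pi)\le0$ for all $a<b$.
\end{lemma}

To prove the lemma, we rotate $B$ once around the $(a,b)$ plane. The derivative of $\Pi_{ab}$ along this loop is $J_{ab}$ plus a term containing inverse eigengaps. That term is a nonnegative combination of squares, so we never have to estimate it. Since $\Pi_{ab}$ returns to its starting value, $J_{ab}$ has nonpositive average.

The lemma already gives the factor in Corollary~\ref{cor:gap}(i). Sum it over $a\le k<b$. Use $\sum_{b>k}\Pi_{bb}\ge m-k$ and $\sum_{b\ne a}\Pi_{ab}^2\le P_{aa}$, and bound the second bracket of \eqref{eq:J} by $1$. The result is
\[
(m-k-1)\,\E\sum_{a\le k}\sigma_aP_{aa}\le k\,\OPT_k,
\]
and the remaining features contribute at most $\OPT_k$ to $R(\Pi)$.

The sharper bound $\psi_{m-1}$ requires weights on all pairs $(a,b)$. We obtain them from an auxiliary convex program. It makes the weighted sum dominate a convex quadratic whose tangent plane is a positive multiple of $R(\Pi)-\psi_{m-1}$, so that fluctuations of $\Pi$ can only help. The proofs are in Appendices~\ref{app:inv} and~\ref{app:main}.

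\section{Limits of Improving SSL on Imbalanced Datasets}\label{sec:limits}
\subsection{An Example Where the Gap Cannot Be Closed}
With unlimited data and labels, one could undo the step imbalance of Theorem~\ref{thm:main}(ii) by reweighting. We now consider the regime of \citet{liu}, where frequent examples are abundant and rare examples are few and noisy. We give the algorithm the labels, the spectrum and the exact means of the frequent classes. When $\tau=0$, it can simulate any number of frequent examples from these means.

\begin{theorem}\label{thm:lower}
Let $\tau=0$, $\rho>0$, $C>m$ and $d>D$. Let $\Sigma=U\diag(\sigma_1,\dots,\sigma_D)U^\top$, where $U\in\R^{d\times D}$ is a uniformly random matrix with orthonormal columns. An algorithm receives $\mu_1,\dots,\mu_m$ and $N$ labeled examples from the classes $m+1,\dots,C$, with labels fixed in advance. It returns an orthogonal projector $\widehat\Pi$ of rank at most $m'$. Then for $j=0$ and for every $j>m$,
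\[
\E\|(I-\widehat\Pi)\mu_j\|^2\ge\Big(1-\frac{m'+6N\tr(\Sigma)/\rho^2}{d-D}\Big)\RF_m .
\]
\end{theorem}

Fix the spectrum and take $\rho=d^{-1/5}$, as in \citet{liu}. The bound is $(1-o(1))\RF_m$ whenever $N=o(d^{3/5})$ and $m'=o(d)$. Unmodified SSL with $m$ features attains $\RF_m$ as the common size of the frequent classes tends to infinity, since its projector converges to the projector onto their span. It is therefore asymptotically optimal on this example.

If $C$ also tends to infinity, a sufficiently large balanced dataset gives loss tending to $\OPT_m$. The gap between $\RF_m$ and $\OPT_m$ thus survives rwSAM, resampling and supervision, as long as the encoder is linear. This does not conflict with the gains reported for rwSAM, which concern deep encoders on images.

The condition $\tau=0$ matters, because strong label-irrelevant variation removes the gap. Let $P^*$ project onto the orthogonal complement of the top $m$ eigenvectors of $\Sigma$. Then
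\[
\tau^2\tr(P\Sigma)\le\tr\big(P(M-\rho^2I)\big)\le\tr\big(P^*(M-\rho^2I)\big).
\]
Taking expectations gives $L_0(p)\le(1+\tau^{-2})\OPT_m$ for every $p$. The example of \citet{liu}, with $\tau=d^{1/5}$, is of this favorable kind.

\subsection{Beyond Gaussian Class Means}
A Gaussian class mean has a component along every feature. If a feature occurs in only a few classes, the frequent classes may miss it entirely. The next theorem determines the cost.

\begin{theorem}\label{thm:free}
Let $\tau=0$ and $1\le k\le m<d$. Let the class means be i.i.d.\ from any distribution on the unit ball, with second moment $\Sigma$, whose eigenvalues may repeat. Let $\Pi$ be a top-$m$ projector of $M$, chosen as a measurable function of $M$.
\begin{enumerate}
\item[(i)] For every $C\ge m$ and every $p$, we have $L(p)\le\sum_a\min\{\sigma_a,4/m\}\le\OPT_k+4k/m$.
\item[(ii)] If $d\ge k+m$, then for each $\varepsilon\in(0,1)$ there is such a distribution with $\OPT_k\le\varepsilon^2$ and
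\[
\lim_{r\to0}L_0(p^r)\ge\frac{(1-\varepsilon^2)\,k}{e\,(m+1)}\qquad\text{for every }C>m .
\]
\end{enumerate}
\end{theorem}

Thus a guarantee that is uniform in the imbalance needs only that all bounded class means are drawn independently from one distribution. A relative-error guarantee is impossible in this generality. The proofs for this section are in Appendices~\ref{app:lower} and~\ref{app:free}.

\section{Related Work}
\subsection{Self-supervised Learning with Dataset Imbalance}
The closest work is that of \citet{liu}, from which we take the question, the objective and the idea of transfer from frequent to rare classes. \citet{yang} studied self-supervised pre-training for imbalanced classifiers. \citet{assran} identified a preference for uniform clusters in common SSL methods, and \citet{ziyin} compared the sensitivity of contrastive losses to imbalance. More recently, \citet{liao} analyzed contrastive training with imbalanced feature frequencies, with guarantees that depend on the frequency ratio. \citet{nguyen} proved minority collapse for contrastive losses. These works treat other models, some of them nonlinear, and do not determine a worst case over all label distributions. Modeling classes as i.i.d.\ draws is common in transfer learning; see \citet{galanti}.

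\subsection{PCA and Randomized Low-rank Approximation}
\citet{reiss}, \citet{milbradt} and \citet{elhanchi} bound the reconstruction error of PCA on equally weighted i.i.d.\ samples under tail or moment assumptions. In particular, \citet{milbradt} compare it with the optimum in a smaller dimension. \citet{duchi} recover a subspace from users with unequal numbers of samples. Proposition~\ref{prop:inv} assumes rotational symmetry, and in return allows arbitrary weights and gives the optimal constant.

When $B$ has rank exactly $m$, no eigenvector is truncated and $\Pi$ is the Gaussian range finder. For that case, the factor $1+k/(m-k-1)$ is due to \citet[Theorem~10.5]{hmt}, and \citet{epperly} show that it is sharp. \citet{dllm} prove that $\psi_m$ approximates $\RF_m$ under a stable rank condition, and they evaluate the formula for polynomial spectra. For us, the range finder serves as the hard instance. Our contribution is the upper bound for arbitrary $B$. There the retained subspace is selected using the data, and the independence on which the range finder analysis rests is lost.

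Integration by parts along rotations is a standard tool of random matrix theory \citep{agz}; the point of Lemma~\ref{lem:exchange} is the sign of the eigengap term. The variance computation in Theorem~\ref{thm:free}(i) follows the sampling argument of \citet{fkv}.

\section{Conclusion}
For population linear SSL with Gaussian class means and at least $m$ classes, the worst loss over all label distributions lies between $\psi_{m+1}$ and $\psi_{m-1}$. The robustness described by \citet{liu} therefore extends to arbitrary imbalance in this model. On the hard instance with few noisy rare examples, no algorithm with a low-dimensional linear encoder removes the remaining gap. We do not know whether extreme step imbalance is exactly the worst case, that is, whether $L^*=\RF_m$. The sharp worst case for fixed $\tau>0$, and the case of nonlinear encoders, also remain open.

\appendix
\section{Proof of Proposition~\ref{prop:inv}}\label{app:inv}
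Throughout, $\Sigma=\diag(\sigma_1,\dots,\sigma_D)$. Let $E_{ab}$ denote the matrix units. For $a<b$, set
\[
O_t=\exp\big(t\sqrt{\sigma_a\sigma_b}\,(E_{ab}-E_{ba})\big),\qquad K_{ab}=\Sigma(E_{ab}-E_{ba})=\sigma_aE_{ab}-\sigma_bE_{ba}.
\]
The rotation $O_t$ has period $t_0=2\pi/\sqrt{\sigma_a\sigma_b}$, and $\Sigma^{1/2}O_t\Sigma^{-1/2}=e^{tK_{ab}}$. For any orthogonal projector $\Pi$ we have $P_{ab}=-\Pi_{ab}$, so
\[
(PK_{ab}\Pi)_{ab}=\sigma_aP_{aa}\Pi_{bb}+\sigma_b\Pi_{ab}^2,\qquad
(PK_{ab}\Pi)_{ba}=-\sigma_a\Pi_{ab}^2-\sigma_bP_{bb}\Pi_{aa}.
\]
Adding the two gives
\begin{equation}\label{eq:flow}
\big(PK_{ab}\Pi+\Pi K_{ab}^\top P\big)_{ab}=J_{ab}(\Pi).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
\emph{Uniqueness.} The matrix $B$ has the law of $OB_0O^\top$, where $B_0$ is the diagonal matrix of its eigenvalues in nonincreasing order and $O$ is an independent Haar orthogonal matrix. Fix $B_0$, of rank $\ell\ge m$. Divide the characteristic polynomial of $\Sigma^{1/2}OB_0O^\top\Sigma^{1/2}$, in the variable $z$, by $z^{D-\ell}$. The discriminant of the quotient is a polynomial in $O$. It is nonzero at $O=I$ and at $O=\diag(-1,1,\dots,1)$, since the numbers $\sigma_a(B_0)_{aa}$, $a\le\ell$, are distinct. So it is not identically zero on either component of the orthogonal group, and it vanishes only on a null set. Almost surely the nonzero eigenvalues are simple, and $\Pi$ is unique.

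\emph{Reduction.} Replace $B$ by $B+\varepsilon ZZ^\top$, where $Z$ is an independent $D\times D$ standard Gaussian matrix. The new matrix satisfies the assumptions and has a Lebesgue density on the symmetric matrices. As $\varepsilon\to0$, the corresponding projector converges almost surely to $\Pi$, by the previous paragraph. Since $J_{ab}$ is bounded and continuous, it suffices to treat $B$ with a density.

Let $M_t=\Sigma^{1/2}O_tBO_t^\top\Sigma^{1/2}$. Real symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two \citep{vnw}. The set of $B$ for which some $M_t$ has a repeated eigenvalue is a smooth image of the product of this union with $[0,t_0]$, so it is Lebesgue null. Hence, almost surely, the top-$m$ projector $\Pi_t$ of $M_t$ is smooth and periodic in $t$.

\emph{Differentiation.} Write $K=K_{ab}$, so that $\dot M_t=KM_t+M_tK^\top$. Let $\lambda_1>\dots>\lambda_D\ge0$ and $v_1,\dots,v_D$ be the eigenvalues and orthonormal eigenvectors of $M_t$. First-order perturbation theory gives
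\[
\dot\Pi_t=\sum_{i\le m<j}\frac{v_j^\top\dot M_tv_i}{\lambda_i-\lambda_j}\big(v_jv_i^\top+v_iv_j^\top\big).
\]
Moreover,
\[
v_j^\top\dot M_tv_i=(\lambda_i-\lambda_j)\,v_j^\top Kv_i+\lambda_j\,v_j^\top(K+K^\top)v_i,
\qquad K+K^\top=(\sigma_a-\sigma_b)(E_{ab}+E_{ba}).
\]
The first summand contributes $P_tK\Pi_t+\Pi_tK^\top P_t$ to $\dot\Pi_t$. Taking the $(a,b)$ entry and using \eqref{eq:flow},
\[
(\dot\Pi_t)_{ab}=J_{ab}(\Pi_t)+(\sigma_a-\sigma_b)\sum_{i\le m<j}\frac{\lambda_j}{\lambda_i-\lambda_j}\big(v_{ia}v_{jb}+v_{ib}v_{ja}\big)^2\ \ge\ J_{ab}(\Pi_t).
\]
Integrating over a period gives $\int_0^{t_0}J_{ab}(\Pi_t)\,dt\le0$ almost surely. The integrand is bounded and each $\Pi_t$ has the law of $\Pi$, so $\E J_{ab}(\Pi)\le0$.
\end{proof}

Next we construct the weights with which we combine the exchange inequalities. Let $\kappa=\kappa_{m-1}$ and add an auxiliary index with $\sigma_{D+1}=0$. For $a\le D+1$, put
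\[
h_a=\frac{\sigma_a}{\sigma_a+\kappa},\qquad\bar h=\frac{\sum_ah_a^2}{\sum_ah_a}\in(0,1).
\]
Then $h_{D+1}=0$, $\sum_ah_a=m-1$ and $\sigma_a(1-h_a)=\kappa h_a$.

\begin{lemma}\label{lem:weights}
There are numbers $g_1>\dots>g_D>g_{D+1}=0$ such that the antisymmetric weights $w_{ab}=(g_a-g_b)^2/(\sigma_a-\sigma_b)$ satisfy
\begin{equation}\label{eq:div}
\sum_{b\ne a}w_{ab}h_b=h_a-\bar h\qquad\text{for all }a\le D+1 .
\end{equation}
\end{lemma}

\begin{proof}
On the cone $g_1\ge\dots\ge g_D$, minimize
\[
\Psi(g)=\frac13\sum_{a<b\le D}\frac{h_ah_b(g_a-g_b)^3}{\sigma_a-\sigma_b}-\sum_{a\le D}h_a(h_a-\bar h)g_a .
\]
By the choice of $\bar h$, adding a constant to all coordinates does not change $\Psi$. On the slice $g_D=0$, the first term is at least a positive multiple of $g_1^3$ and the second is $O(g_1)$. So a minimizer $g$ exists.

Let $I=\{i,\dots,j\}$ be a maximal block of indices on which $g$ is constant. For $a\in I$ we have $\partial_a\Psi(g)=h_aF(\sigma_a)$, where
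\[
F(z)=\sum_{b\le D,\ b\notin I}\frac{(g_i-g_b)^2h_b}{z-\sigma_b}-\frac{z}{z+\kappa}+\bar h .
\]
Slightly raising $g_i$, or slightly lowering $g_j$, stays in the cone. Hence $F(\sigma_i)\ge0\ge F(\sigma_j)$. If $i<j$, this contradicts the fact that $F$ is strictly decreasing on $[\sigma_j,\sigma_i]$. So $i=j$ and $F(\sigma_i)=0$. Thus $g$ is strictly decreasing, and \eqref{eq:div} holds for $a\le D$ whatever $g_{D+1}$ is, because $h_{D+1}=0$.

For $a=D+1$, equation \eqref{eq:div} reads $\sum_{b\le D}(g_b-g_{D+1})^2h_b/\sigma_b=\bar h$. At $g_{D+1}=g_D$, the left side is at most
\[
\sum_{b<D}\frac{(g_b-g_D)^2h_b}{\sigma_b-\sigma_D}=\bar h-h_D<\bar h,
\]
by \eqref{eq:div} for $a=D$. It tends to infinity as $g_{D+1}\to-\infty$. So there is a solution $g_{D+1}<g_D$. Finally, translate all coordinates so that $g_{D+1}=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
For $\theta\in\R^{D+1}$, define the quadratic polynomial
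\[
Q(\theta)=\sum_{a<b\le D+1}w_{ab}\big[\sigma_a(1-\theta_a)\theta_b-\sigma_b(1-\theta_b)\theta_a\big].
\]
Since $\sigma_a(1-h_a)=\kappa h_a$, we have $Q(h)=0$. By \eqref{eq:div},
\[
\partial_aQ(h)=-(\sigma_a+\kappa)\sum_{b\ne a}w_{ab}h_b=-(1-\bar h)\sigma_a+\kappa\bar h .
\]
If $\sum_a\delta_a=0$, the second-order term of $Q(h+\delta)$ is
\[
-\sum_{a<b}(g_a-g_b)^2\delta_a\delta_b=\Big(\sum_ag_a\delta_a\Big)^2\ge0 .
\]
Therefore every $\theta$ with $\sum_a\theta_a=m-1$ satisfies
\begin{equation}\label{eq:tangent}
Q(\theta)\ge-(1-\bar h)\sum_a\sigma_a(\theta_a-h_a)=(1-\bar h)\Big(\sum_a\sigma_a(1-\theta_a)-\psi_{m-1}\Big).
\end{equation}

Take $\theta_a=\Pi_{aa}$ for $a\le D$ and $\theta_{D+1}=-1$. These coordinates sum to $m-1$, and the right side of \eqref{eq:tangent} is $(1-\bar h)(R(\Pi)-\psi_{m-1})$. The pair $(a,D+1)$ contributes $-g_a^2P_{aa}$ to $Q(\theta)$, so
\[
Q(\theta)=\sum_{a<b\le D}w_{ab}J_{ab}(\Pi)+\sum_{a<b\le D}(g_a-g_b)^2P_{ab}^2-\sum_{a\le D}g_a^2P_{aa}.
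\]
We have $(g_a-g_b)^2\le g_a^2+g_b^2$ because $g\ge0$, and $\sum_bP_{ab}^2=P_{aa}$. So the second sum is at most the third. We conclude that every rank-$m$ projector satisfies
\[
(1-\bar h)\big(R(\Pi)-\psi_{m-1}\big)\le\sum_{a<b\le D}w_{ab}J_{ab}(\Pi).
\]
The weights on the right are positive. Taking expectations and applying Lemma~\ref{lem:exchange} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}
The hard instance requires a lower bound on $\RF_m$ that holds without the stable rank condition of \citet{dllm}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:rf}
$\RF_m\ge\psi_{m+1}$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the column span of $\Sigma^{1/2}G$, where $G$ is a $D\times m$ standard Gaussian matrix. Write $R=R(\Pi)$, so that $\RF_m=\E R$. Both sides of the claim scale linearly in $\Sigma$, so assume $\kappa_{m+1}=1$. In this proof, set
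\[
T=(I+\Sigma)^{-1},\qquad H=I-T=\diag(h_1,\dots,h_D),\qquad v=\tr(T\Pi)\in[0,m].
\]
Then $\tr H=m+1$, and we must show $\E R\ge m+1$.

Since $O_tG$ has the law of $G$, the law of the range of $\Pi$ is invariant under $e^{tK_{ab}}$. This flow has velocity $\dot\Pi=PK_{ab}\Pi+\Pi K_{ab}^\top P$. Let $\partial_{ab}$ be the derivative along it. Then $\E\,\partial_{ab}f(\Pi)=0$ for every smooth $f$ on the compact manifold of rank-$m$ projectors. By \eqref{eq:flow}, $\partial_{ab}\Pi_{ab}=J_{ab}$. Apply this to $f=(h_a-h_b)\Pi_{ab}/(1+v)$ and sum over $a<b$:
\begin{equation}\label{eq:stein}
\E\left[\frac{\sum_{a<b}(h_a-h_b)J_{ab}}{1+v}-\frac{\sum_{a<b}(h_a-h_b)\Pi_{ab}\,\partial_{ab}v}{(1+v)^2}\right]=0 .
\end{equation}

For the first numerator, use $H\Sigma=\Sigma-H$, $\tr(H\Pi)=m-v$ and $\tr(HP)=1+v$:
\[
\sum_{a<b}(h_a-h_b)J_{ab}=m\tr(H\Sigma P)-R\tr(H\Pi)-X=vR-m(1+v)-X,
\]
where
\[
X=\sum_{a<b}(h_a-h_b)(\sigma_a-\sigma_b)\Pi_{ab}^2=\sum_{a,b}\Big(\frac{T_{aa}}{T_{bb}}-1\Big)\Pi_{ab}^2=\tr(T\Pi T^{-1}\Pi)-m\ge0 .
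\]
For the second, use $\partial_{ab}v=2\tr(TPK_{ab}\Pi)$ and $\sum_{a<b}(h_a-h_b)\Pi_{ab}K_{ab}=\Sigma(H\Pi-\Pi H)$. Since $(H\Pi-\Pi H)\Pi=-PT\Pi$, the second numerator is $-2Y$, where $Y=\tr(\Pi TP\Sigma PT\Pi)$. Thus \eqref{eq:stein} becomes
\begin{equation}\label{eq:stein2}
\E\frac{vR}{1+v}=m+\E\frac{(1+v)X-2Y}{(1+v)^2}.
\end{equation}

We claim that $2Y\le(1+v)X$. Write $\Pi=VV^\top$ with $V^\top V=I_m$, and let $S=V^\top TV$ and $S'=V^\top T^{-1}V$. Then $PTV=TV-VS$, and
\[
Z:=(PTV)^\top T^{-1}(PTV)=SS'S-S
\]
is positive semidefinite. Since $\Sigma\preceq T^{-1}$,
\[
Y\le\tr Z\le\|S\|\tr(S^{-1}Z)=\|S\|\,X .
\]
Also $\|S\|\le1$ and $\|S\|\le\tr S=v$, so $2\|S\|\le1+v$. This proves the claim. Now \eqref{eq:stein2} and $v/(1+v)\le m/(m+1)$ give $\E R\ge m+1$.
\end{proof}

The next observation reduces in-domain classes to the out-of-domain class.

\begin{lemma}\label{lem:loo}
Let $M=M'+c\,\mu\mu^\top$ with $c>0$. If $\Pi$ and $\Pi'$ are top-$m$ projectors of $M$ and $M'$, then $\|(I-\Pi)\mu\|\le\|(I-\Pi')\mu\|$.
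\end{lemma}

\begin{proof}
By optimality, $\tr((\Pi-\Pi')M)\ge0\ge\tr((\Pi-\Pi')M')$. Subtracting gives $\|\Pi\mu\|^2\ge\|\Pi'\mu\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The matrix $B$ in \eqref{eq:B} is orthogonally invariant. It has rank at least $m$ almost surely if $C\ge m$ or $\tau>0$. Since $\mu_0$ is independent of $\Pi$, Proposition~\ref{prop:inv} gives $L_0(p)=\E R(\Pi)\le\psi_{m-1}$.

Let $j\ge1$. If $\tau=0$ and $C=m$, then $L_j(p)=0$. Otherwise $B-p_jz_jz_j^\top$ also satisfies the assumptions of the proposition. The top-$m$ projector $\Pi'$ of $M-p_j\mu_j\mu_j^\top$ is independent of $\mu_j$. So Lemma~\ref{lem:loo} gives $L_j(p)\le\E R(\Pi')\le\psi_{m-1}$.

(ii) As $r\to0$, the matrix $M-\rho^2I$ converges to $\frac1m\sum_{i\le m}\mu_i\mu_i^\top$, which almost surely has rank $m$. Hence $\Pi$ converges to the projector onto $\operatorname{span}(\mu_1,\dots,\mu_m)$. Dominated convergence gives $L_j(p^r)\to\RF_m$ for $j=0$ and $j>m$. Lemma~\ref{lem:rf} completes the proof.
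\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
(i) Equation \eqref{eq:psi} gives $s\le k+\OPT_k/\kappa_s$. Hence $\psi_s\le\frac{s}{s-k}\OPT_k$ for $s>k$. Take $s=m-1$.

For sharpness, recall that $L^*\ge\RF_m$. Let $\Sigma=\diag(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ is $k\times k$ and $\tr\Sigma_2=1$, and split the rows of $G$ into $G_1,G_2$ accordingly. Let $D\to\infty$ with $\|\Sigma_2\|\to0$. Then $G_2^\top\Sigma_2G_2\to I_m$ in probability. By the Woodbury identity, the upper left block of $P$ converges in probability to $(I+\Sigma_1^{1/2}G_1G_1^\top\Sigma_1^{1/2})^{-1}$. The lower right block contributes between $1-m\|\Sigma_2\|$ and $1$ to $R(\Pi)$. Thus $\OPT_k=1$ and
\[
\RF_m\to1+\E\tr\big(\Sigma_1^{-1}+G_1G_1^\top\big)^{-1}.
\]
Now scale $\Sigma_1$ to infinity. By monotone convergence and the mean of the inverse Wishart distribution, the right side tends to $1+k/(m-k-1)$.

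(ii) Let $I_\beta=\int_0^\infty(1+z^\beta)^{-1}dz=\frac{\pi/\beta}{\sin(\pi/\beta)}$. For fixed $c>0$ and $\kappa=(cm)^{-\beta}$, comparison with an integral gives
\[
\frac1m\sum_{a\le D}\frac{\sigma_a}{\sigma_a+\kappa}=\frac1m\sum_{a\le D}\frac1{1+(a/(cm))^\beta}\longrightarrow cI_\beta .
\]
By monotonicity in $\kappa$, we get $\kappa_{m\pm1}\sim(I_\beta/m)^\beta$, so $\psi_{m\pm1}\sim I_\beta^\beta m^{1-\beta}$. Since $\OPT_m\sim m^{1-\beta}/(\beta-1)$, the claim follows from $\psi_{m+1}\le L^*\le\psi_{m-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $\widehat M$ be the empirical second moment. For $0<\delta<\tau^2$, let $\Pi'$ be the top-$m$ projector of $M-\delta\Sigma$. This matrix has the form \eqref{eq:M} with a smaller positive $\tau$, so $\E R(\Pi')\le\psi_{m-1}$. The optimality of $\widehat\Pi$ and $\Pi'$ gives
\[
\delta\big(R(\widehat\Pi)-R(\Pi')\big)\le\tr\big((\widehat\Pi-\Pi')(\widehat M-M)\big)\le\sqrt{2m}\,\|\widehat M-M\|_F .
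\]
Given the means, $\widehat M$ is an average of $n$ independent matrices with mean $M$. Unconditionally, $x$ is a centered Gaussian vector. Therefore
\[
\E\|\widehat M-M\|_F^2\le\frac{\E\|x\|^4}{n}\le\frac{3\big((1+\tau^2)\tr\Sigma+\rho^2d\big)^2}{n}.
\]
Take expectations in the first display and let $\delta\uparrow\tau^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first bound the second moment of an exponentially tilted uniform vector.

\begin{lemma}\label{lem:vmf}
Let $q\ge2$, and let $u$ have density proportional to $e^{\langle Y,u\rangle}$ on the unit sphere of $\R^q$. Then
\[
\E uu^\top\preceq\frac{1}{q-1}\Big(I+\frac{YY^\top}{q}\Big).
\]
\end{lemma}

\begin{proof}
The case $Y=0$ is immediate. Otherwise let $\gamma=\|Y\|$ and $t=\langle u,Y\rangle/\gamma$. The density of $t$ is proportional to $e^{\gamma t}(1-t^2)^{(q-3)/2}$. Integrate the derivatives of $e^{\gamma t}(1-t^2)^{(q-1)/2}$ and $te^{\gamma t}(1-t^2)^{(q-1)/2}$ over $[-1,1]$ to obtain
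\[
(q-1)\E t=\gamma\,\E(1-t^2),\qquad q\,\E t^2=1+\gamma\,\E(t-t^3).
\]
Since $\E t^3\ge0$, we get $\E t^2\le\frac1q+\frac{\gamma^2}{q(q-1)}$. By symmetry, $\E uu^\top$ has eigenvalue $\E t^2$ along $Y$ and eigenvalue $(1-\E t^2)/(q-1)$ on its orthogonal complement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\mu_i=U\nu_i$, where the $\nu_i\sim\N(0,\diag(\sigma_1,\dots,\sigma_D))$ are independent of each other and of $U$. Write the component of $\nu_j$ orthogonal to $\nu_1,\dots,\nu_m$ as $\ell f$, with $\ell>0$ and $\|f\|=1$. Then $\E\ell^2=\RF_m$. Let $\mathcal S=\operatorname{span}(\mu_1,\dots,\mu_m)$ and $u=Uf$, so that $u\perp\mathcal S$ and $\mu_j-\ell u\in\mathcal S$.

Let $\Pi'$ project onto $(\mathcal S+\operatorname{range}\widehat\Pi)\cap\mathcal S^\perp$. Its rank is at most $m'$. Enlarging the output subspace by $\mathcal S$ can only reduce the loss, so
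\begin{equation}\label{eq:enlarge}
\|(I-\widehat\Pi)\mu_j\|^2\ge\ell^2\big(1-\|\Pi'u\|^2\big).
\end{equation}

Let $\mathcal F$ be generated by all the $\nu_i$, the matrix $U(I-ff^\top)$, and the internal randomness of the algorithm. The frequent means are $\mathcal F$-measurable. Given $\mathcal F$, the vector $u$ is uniform on the unit sphere of a known subspace $\mathcal U$ of dimension $q=d-D+1$. The $l$-th rare example, with label $y_l$, equals an $\mathcal F$-measurable vector plus $c_lu+\rho\xi_l$, where $c_l=\langle\nu_{y_l},f\rangle$.

Given $\mathcal F$ and the examples, $u$ therefore has density proportional to $e^{\langle Y,u\rangle}$, where $Y$ is the projection of $\rho^{-2}\sum_lc_l(c_lu+\rho\xi_l)$ onto $\mathcal U$. With $s=\rho^{-2}\sum_lc_l^2$, we have $\E[\|Y\|^2\mid\mathcal F]=s^2+sq$. The projector $\Pi'$ is determined by $\mathcal F$ and the examples, so Lemma~\ref{lem:vmf} gives
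\begin{equation}\label{eq:overlap}
\E\big[\|\Pi'u\|^2\mid\mathcal F\big]\le\min\Big\{1,\frac{m'+s+s^2/q}{q-1}\Big\}\le\frac{m'+2s}{d-D}.
\end{equation}
The last step follows by considering $s\le q$ and $s>q$ separately.

It remains to bound $\E[\ell^2s]$. If $y_l\ne j$, then $\nu_{y_l}$ is independent of $(\ell,f)$, and $\E[\ell^2c_l^2]\le\sigma_1\RF_m$. If $y_l=j$, then $c_l=\ell$. Given $\nu_1,\dots,\nu_m$, the vector $\ell f$ is centered Gaussian with mean squared norm at most $\tr\Sigma$. Its fourth moment is at most three times its squared second moment, so $\E\ell^4\le3\tr(\Sigma)\RF_m$. Hence $\E[\ell^2s]\le3N\tr(\Sigma)\RF_m/\rho^2$. Combining this with \eqref{eq:enlarge} and \eqref{eq:overlap} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}[Proof of part (i)]
Let $M_0=\sum_jp_j\mu_j\mu_j^\top$. Since $C\ge m$, continuity gives a $t>0$ with $\sum_j\min\{p_j/t,1\}=m$. Define
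\[
\alpha_j=\frac{\min\{p_j,t\}}{mt},\qquad\widetilde\Sigma=\sum_j\alpha_j\mu_j\mu_j^\top .
\]
Then $\sum_j\alpha_j=1$, $\alpha_j\le1/m$, $\E\widetilde\Sigma=\Sigma$ and $\widetilde\Sigma\preceq M_0/(mt)$.

Let $s\le m$ be the number of classes with $p_j>t$. They contribute a matrix of rank at most $s$ to $M_0$. The other classes contribute a positive semidefinite matrix of trace at most $(m-s)t$. By Weyl's inequality,
\[
\|PM_0P\|=\lambda_{m+1}(M_0)\le\frac{(m-s)t}{m+1-s}\le t .
\]
Hence $\|P\widetilde\Sigma P\|\le1/m$.

Let $u_a$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma_a$. Then
\begin{align*}
\E\|P\widetilde\Sigma u_a\|^2&\le\E\big[\|P\widetilde\Sigma P\|\;u_a^\top\widetilde\Sigma u_a\big]\le\sigma_a/m,\\
\E\|(\widetilde\Sigma-\Sigma)u_a\|^2&\le\sum_j\alpha_j^2\,\E\big[\|\mu_j\|^2\langle\mu_j,u_a\rangle^2\big]\le\sigma_a/m .
\end{align*}
Since $\sigma_aPu_a=P\widetilde\Sigma u_a-P(\widetilde\Sigma-\Sigma)u_a$, it follows that $\sigma_a\E\|Pu_a\|^2\le\min\{\sigma_a,4/m\}$. Summing over an orthonormal eigenbasis bounds $L_0(p)$.

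For $j\ge1$, we have $L_j(p)=0$ if $C=m$. If $C>m$, apply Lemma~\ref{lem:loo} and the bound just proved to the other $C-1$ classes. The argument did not use that the $p_j$ sum to one.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\mu=\sqrt{1-\varepsilon^2}\,\chi+\varepsilon\omega$. Here $\chi$ equals each of the coordinate vectors $e_1,\dots,e_k$ with probability $1/(m+1)$ and is zero otherwise. Independently, $\omega$ is uniform on the unit sphere of $\operatorname{span}(e_{k+1},\dots,e_{k+m})$. Then $\|\mu\|\le1$, $\OPT_k\le\varepsilon^2$ and $\Sigma\succeq\frac{1-\varepsilon^2}{m+1}\sum_{a\le k}e_ae_a^\top$.

The $m$ frequent means are almost surely linearly independent, so $\Pi$ converges to the projector onto their span as $r\to0$. For each $a\le k$, this span is orthogonal to $e_a$ with probability $(1-\frac1{m+1})^m\ge1/e$. Dominated convergence and summation over $a\le k$ give the claim.
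\end{proof}

\end{document}
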